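\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dx}{\Delta x}
\newcommand{\dt}{\Delta t}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ord}{\mathcal{O}}

\title{A Short Analysis of Truncated Semi-Lagrangian Schemes for Hamilton-Jacobi-Bellman Equations on Rectangular Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Reisinger and Rotaetxe Arto on semi-Lagrangian stencils truncated at a Dirichlet boundary. For bounded coefficients on a rectangular domain, their scheme is consistent unless both arms of a diffusion stencil are cut to a fraction $\Ord(\sqrt{\dx})$ of their length, and it is monotone and $L^\infty$-stable under restrictions on the time step. The proof reads the truncated difference as a normalised remainder of linear interpolation between the two ends of the stencil. By Rolle's theorem, this is exactly half a second directional derivative at an intermediate point, however large the weights are. No moment equations or multivariate expansions are needed, and one inequality covers both one-sided and two-sided truncation.
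\end{abstract}

\section{Introduction}

This article concerns wide stencil approximations of the Hamilton-Jacobi-Bellman (HJB) problem
\begin{align}
u_t-\inf_{\alpha\in\mathcal A}\{L^\alpha[u]+c^\alpha u+f^\alpha\}&=0 &&\text{in }(0,T]\times\Omega,\label{eq:hjb}\\
u(0,\cdot)&=g &&\text{in }\bar\Omega,\\
u&=\psi &&\text{on }(0,T]\times\partial\Omega,\label{eq:bc}
\end{align}
where $\Omega\subset\mathbb R^d$, $\mathcal A$ is the control set, $\psi=\psi(x)$, and
\begin{equation}\label{eq:L}
L^\alpha[u]=\sum_{p=1}^P\tfrac12(\sigma_p^\alpha)^T D^2u\,\sigma_p^\alpha+b^\alpha\cdot Du .
\end{equation}
The vectors $\sigma_p^\alpha,b^\alpha\in\mathbb R^d$ and the scalars $c^\alpha,f^\alpha$ depend on $(t,x)$. We assume only that they are bounded, uniformly in $\alpha$, and that $g$ and $\psi$ are bounded. We write $\|\cdot\|$ for the supremum norm over all arguments, including $\alpha$.

The convergence theory of Barles and Souganidis \cite{BS} asks for a scheme which is consistent, $L^\infty$-stable and monotone. The last property is usually checked through the signs of the coefficients.

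\begin{definition}[see (4.1) in \cite{DJ}]\label{def:pos}
A scheme for the values $U^n_j$ at $(t_n,x_j)$ is \emph{of positive type} if its equations have the form
\[
\sup_{\alpha\in\mathcal A}\Big\{\mathcal B^{\alpha,n,n}_{j,j}U^n_j-\sum_{i\ne j}\mathcal B^{\alpha,n,n}_{j,i}U^n_i-\sum_i\mathcal B^{\alpha,n,n-1}_{j,i}U^{n-1}_i-F^{\alpha,n}_j\Big\}=0,
\]
with $\mathcal B\ge0$ and $F$ independent of $U$. Such a scheme is \emph{monotone}: the left-hand side is non-increasing in every nodal value other than $U^n_j$.
\end{definition}

The linear interpolation semi-Lagrangian (LISL) schemes of \cite{CF,DJ} obtain these signs by taking steps $\pm\sqrt{\dx}\,\sigma^\alpha_p$ on a mesh of width $\dx$. Near $\partial\Omega$ such steps may leave the domain. Reisinger and Rotaetxe Arto \cite{RR} cut them at the boundary and change the weights. Their main result, for rectangular domains, has three parts.
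\begin{enumerate}
\item The scheme is consistent unless both arms in some diffusion direction are cut to a fraction $\Ord(\sqrt{\dx})$ of their length. A direction with no, one or two truncated arms contributes an error $\Ord(\dx)$, $\Ord(\sqrt{\dx})$ or $\Ord(1)$, respectively.
\item The scheme is of positive type under a CFL condition. Unless the time stepping is fully implicit, this takes the form $\dt=\Ord(\dx)$, $\Ord(\dx^{3/2})$ or $\Ord(\dx^2)$ in the three cases.
\item The scheme is $L^\infty$-stable under the same condition and the mesh-independent bound on $\dt$ from Lemma 4.1(c) in \cite{DJ}.
\end{enumerate}
These are Propositions 2.2 and 2.4 and Corollaries 2.3 and 2.5 in the arXiv version of \cite{RR}, with the stability statement which follows them. The multigrid analysis in that paper is a separate topic and is not considered here.

Our goal is a simpler proof of this result. In \cite{RR}, the weights come from a system of first and second moment equations, which is reduced by linear dependence and then solved. Their growth is determined for each pattern of truncation and inserted in a multi-index Taylor expansion. The scheme is then expanded into matrix entries, and for stability the reader is referred to \cite{DJ}.

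We replace the moment system and the expansion by one identity. A truncated difference measures the gap between a function of one variable and its chord, so it \emph{equals} half the second derivative at some point of the stencil. Its error can therefore be bounded without any information on the size of the weights. The same identity bounds the error of interpolation on the mesh. Together these give the estimate
\[
C\sqrt{\dx}\,/\max(\mu^+,\mu^-),
\]
where $\mu^\pm$ are the fractions of the two arms which remain after truncation. The consistency criterion and both boundary error orders are read off from it. Positivity and stability then need only the sum of the weights.

The ingredients have a long history. Differences with unequal arms go back to Shortley and Weller \cite{SW} and are common in wide stencil methods, e.g.\ \cite{BCM}. The chord identity is the classical mean value theorem for a second divided difference; see \cite{dB}. Writing a stopped stencil as an average divided by an effective time, which is the product of the two step sizes, is familiar from the scheme of Milstein and Tretyakov \cite{MT} and its extensions by Carlini, Picarelli and Silva \cite{CPS} and Xu and Yue \cite{XY}. The last two works treat different, explicit schemes, and establish consistency by moment matching and Taylor expansion. Our stability argument is the usual maximum principle, as in \cite{DJ}. Error bounds for the scheme of \cite{RR} are derived in \cite{PRR}. Our contribution is the shorter route to the theorem; none of these works is used in the proofs.

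Section \ref{sec:main} defines the scheme, proves the three statements, and gives examples which mark their limits. Section \ref{sec:end} concludes.

\section{The LISL scheme near the boundary}\label{sec:main}

Throughout, $\Omega$ is a bounded open box whose closure is the union of cells of a Cartesian mesh of width $\dx\le1$. The multilinear interpolant is $\I U=\sum_iU_iw_i$. Its basis functions satisfy $w_i\ge0$, $\sum_iw_i=1$ and $w_i(x_j)=\delta_{ij}$, and those of interior nodes vanish on $\partial\Omega$. We fix $K\ge1$ such that $|\sigma_p^\alpha|,|b^\alpha|\le K$.

\subsection{The truncated stencil}

Fix a time $t$, a control $\alpha$ and an interior node $x$, and omit them from the notation. The \emph{arms} of the stencil (Scheme 2 in \cite{RR}) are
\[
y_p^\pm=\pm\sqrt{\dx}\,\sigma_p\quad(p\le P),\qquad y_{P+1}^\pm=\dx\,b .
\]
Let $\mu_p^\pm$ be the largest number in $(0,1]$ for which $z_p^\pm=x+\mu_p^\pm y_p^\pm$ lies in $\bar\Omega$. An arm is \emph{truncated} if $\mu_p^\pm<1$. For $p\le P$, let $m_p\in\{0,1,2\}$ be the number of truncated arms, and put $\bar\mu_p=\max(\mu_p^+,\mu_p^-)$. The difference operator of \cite{RR} is
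\begin{equation}\label{eq:Lhat}
\hat L[\phi](x)=\sum_{p=1}^{P+1}\frac{A_p\phi(z_p^+)-(A_p+B_p)\phi(x)+B_p\phi(z_p^-)}{2\dx},
\end{equation}
with weights
\begin{equation}\label{eq:weights}
A_p=\frac{2}{\mu_p^+(\mu_p^++\mu_p^-)},\quad B_p=\frac{2}{\mu_p^-(\mu_p^++\mu_p^-)}\quad(p\le P),\qquad A_{P+1}=B_{P+1}=\frac1{\mu_{P+1}^+}.
\end{equation}
The scheme uses $\hat L[\I\phi]$. We also treat the variant with \emph{exact boundary values}, in which the value at the end of a truncated arm is not interpolated. It is then $\phi(z_p^\pm)$ for a test function and $\psi(z_p^\pm)$ for the numerical solution.

A truncated arm ends on $\partial\Omega$, which is at distance at least $\dx$ from $x$. Hence, for truncated arms, and trivially for the others,
\begin{equation}\label{eq:mu}
\mu_p^\pm\ge\sqrt{\dx}/K\quad(p\le P),\qquad \mu_{P+1}^\pm\ge1/K .
\end{equation}

\subsection{Consistency}

We recall the remainder of linear interpolation. If $r,s>0$ and $v\in C^2[-r,s]$, then
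\begin{equation}\label{eq:chord}
\frac1{rs}\left(\frac{r\,v(s)+s\,v(-r)}{r+s}-v(0)\right)=\frac12v''(\xi)\qquad\text{for some }\xi\in(-r,s).
\end{equation}
Indeed, let $\ell$ be the affine function which agrees with $v$ at $-r$ and $s$, so that the left-hand side is $q=(\ell(0)-v(0))/(rs)$. The function $v(\zeta)-\ell(\zeta)-q(\zeta+r)(\zeta-s)$ vanishes at $-r$, $0$ and $s$. By Rolle's theorem, its second derivative $v''-2q$ has a zero.

Let $E_p$ be the absolute difference between the $p$-th summand of $\hat L[\I\phi](x)$ and the corresponding term of $L[\phi](x)$ in \eqref{eq:L}, the drift being term $P+1$.

\begin{proposition}\label{prop:cons}
Let $\phi\in C^4(\bar\Omega)$. There is a constant $C$, depending only on $d$, $K$ and $\|\phi\|_{C^4}$, such that
\begin{equation}\label{eq:main}
E_p\le C\sqrt{\dx}/\bar\mu_p\qquad(p\le P),
\end{equation}
and $E_p\le C\dx$ if $m_p=0$ or $p=P+1$. With exact boundary values the same bounds hold, and moreover $E_p\le C\sqrt{\dx}\,\bar\mu_p$ if $m_p=2$.
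\end{proposition}

\begin{proof}
Consider first $\hat L[\phi]$, without interpolation. For $p\le P$, put
\[
v(\zeta)=\phi(x+\zeta\sigma_p),\qquad r=\mu_p^-\sqrt{\dx},\qquad s=\mu_p^+\sqrt{\dx}.
\]
Then $\frac{A_p}{2\dx}=\frac1{s(r+s)}$ and $\frac{B_p}{2\dx}=\frac1{r(r+s)}$, so the $p$-th summand is the left-hand side of \eqref{eq:chord}. The term it approximates is $\frac12v''(0)$, and the error is
\begin{equation}\label{eq:diff}
\tfrac12|v''(\xi)-v''(0)|\le C|\xi|\le C\sqrt{\dx}\,\bar\mu_p .
\end{equation}
If $m_p=0$, then $r=s$, and replacing $v$ by its even part changes neither the summand nor $v''(0)$. As then $v'''(0)=0$, the error is at most $Cr^2=C\dx$. The drift summand is $(\phi(x+\tau b)-\phi(x))/\tau$ with $\tau=\mu^+_{P+1}\dx$, and its error is at most $C\dx$ by the mean value theorem.

Next, \eqref{eq:chord} with $r+s=\dx$ shows that interpolation in one coordinate changes $\phi$ by at most $C\dx^2$. The operator $\I$ is the composition of $d$ such interpolations, each of norm one, so $\|\I\phi-\phi\|\le C\dx^2$. Interpolating at one or both ends therefore changes the $p$-th summand, $p\le P$, by at most
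\[
\frac{C\dx^2}{\dx\,\mu_p^+\mu_p^-}\le\frac{CK\sqrt{\dx}}{\bar\mu_p},
\]
where \eqref{eq:mu} was applied to the shorter arm. Adding \eqref{eq:diff} and using $\bar\mu_p\le1$ gives \eqref{eq:main}. If $m_p=0$, the left-hand side above is $C\dx$. The drift summand changes by at most $C\dx^2/\tau\le CK\dx$. Finally, with exact boundary values and $m_p=2$ nothing is interpolated, and only \eqref{eq:diff} remains.
\end{proof}

Asymptotic statements below refer to any sequence of meshes with $\dx\to0$, along which $t$, $x$ and $\alpha$ may vary. We write $X\asymp Y$ if $X=\Ord(Y)$ and $Y=\Ord(X)$.

\begin{corollary}\label{cor:orders}
The operator \eqref{eq:Lhat}--\eqref{eq:weights} has the following properties, for $\phi\in C^4(\bar\Omega)$.
\begin{enumerate}[label=\alph*)]
\item It is consistent, i.e.\ $\hat L[\I\phi](x)-L[\phi](x)\to0$, provided $\bar\mu_p/\sqrt{\dx}\to\infty$ for all $p\le P$. In every case, $E_p=\Ord(\dx^{1-m_p/2})$ for $p\le P$.
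\item With exact boundary values, the consistency error is $\Ord(\sqrt{\dx})$ at all interior nodes, and $E_p=\Ord(\dx)$ if $m_p=2$ and $\bar\mu_p=\Ord(\sqrt{\dx})$.
\item All weights are at least $1$, the drift weights are at most $K$, and for $p\le P$
\begin{equation}\label{eq:sum}
\frac{A_p+B_p}2=\frac1{\mu_p^+\mu_p^-}\le\Big(\frac K{\sqrt{\dx}}\Big)^{m_p}.
\end{equation}
\item Let $p\le P$. If $\mu_p^+=\Ord(\sqrt{\dx})$ and $\mu_p^-=1$, then $A_p\asymp\dx^{-1/2}$ and $B_p\to2$, and likewise with the two arms exchanged. If $\bar\mu_p=\Ord(\sqrt{\dx})$, then $A_p\asymp B_p\asymp\dx^{-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\bar\mu_p=1$ if $m_p\le1$, and $\bar\mu_p\ge\sqrt{\dx}/K$ always. Thus a) and b) follow from Proposition \ref{prop:cons}. For c) and d), insert \eqref{eq:mu} and $\mu_p^\pm\le1$ in \eqref{eq:weights}, noting that by \eqref{eq:mu} a fraction which is $\Ord(\sqrt{\dx})$ is $\asymp\sqrt{\dx}$.
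\end{proof}

\begin{remark}\label{rem:reading}
In \cite{RR}, the weight asymptotics are phrased for nodes at distance $\Ord(\dx)$ from $\partial\Omega$, and the proof takes this to mean that the truncated arms have $\mu_p^\pm=\Ord(\sqrt{\dx})$. We have written out this hypothesis in d). We have done the same for the order $\Ord(\dx)$ in b), which corresponds to Remark 2.1 there. Example \ref{ex:reading} shows that it cannot be omitted from either statement.
\end{remark}

\subsection{Monotonicity and stability}

Let $0=t_0<t_1<\cdots$ be a time grid in $[0,T]$ with steps $\dt_n=t_n-t_{n-1}\le\dt$, and let $\theta\in[0,1]$. The $\theta$-scheme for \eqref{eq:hjb}--\eqref{eq:bc} sets $U^0=g$ and, for $n\ge1$, $U^n=\psi$ at boundary nodes. At each interior node $x_j$ it requires
\begin{equation}\label{eq:scheme}
\begin{gathered}
\sup_{\alpha\in\mathcal A}S^\alpha=0,\qquad\text{where}\\
S^\alpha=U_j^n-U_j^{n-1}-\dt_n\Big(\theta(\hat L^n+c)[\I U^n](x_j)+(1-\theta)(\hat L^{n-1}+c)[\I U^{n-1}](x_j)+f\Big).
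\end{gathered}
\end{equation}
Here $\hat L^n$ is \eqref{eq:Lhat} at time $t_n$ with control $\alpha$, and $c,f$ stand for $c^\alpha,f^\alpha$ at $(t_{n-1}+\theta\dt_n,x_j)$.

Since the weights are positive and interpolated values are averages of nodal values,
\[
\hat L^n[\I U](x_j)=\Lambda^n(\Pi^nU-U_j),\qquad \Lambda^n=\sum_{p=1}^{P+1}\frac{A_p+B_p}{2\dx},
\]
where $\Pi^nU$ is a convex combination of nodal values whose coefficients do not depend on $U$. With exact boundary values, it is a convex combination of nodal values and values of $\psi$. The rest of this subsection covers both variants.

\begin{proposition}\label{prop:stab}
The scheme \eqref{eq:scheme} is of positive type, and hence monotone, if for all $\alpha$, $n$ and $j$
\begin{equation}\label{eq:cfl}
(1-\theta)\dt_n(\Lambda^{n-1}-c)\le1\qquad\text{and}\qquad\theta\dt_nc\le1 .
\end{equation}
If also $2\theta\kappa\dt\le1$, where $\kappa=\|\max(c^\alpha,0)\|$, then every solution satisfies
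\begin{equation}\label{eq:stab}
\|U^n\|\le e^{2\kappa t_n}\big(\max(\|g\|,\|\psi\|)+t_n\|f^\alpha\|\big).
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{align*}
S^\alpha&=(1-\theta\dt_nc)U_j^n+\theta\dt_n\Lambda^n(U_j^n-\Pi^nU^n)-R-\dt_nf,\\
R&=\big(1-(1-\theta)\dt_n(\Lambda^{n-1}-c)\big)U_j^{n-1}+(1-\theta)\dt_n\Lambda^{n-1}\Pi^{n-1}U^{n-1}.
\end{align*}
Under \eqref{eq:cfl}, all coefficients have the signs required by Definition \ref{def:pos}. Those in $R$ are non-negative and sum to $1+(1-\theta)\dt_nc$.

Let $M_n=\max(\|U^n\|,\|\psi\|)$. Either $M_n=\|\psi\|\le M_{n-1}$, or $M_n=\varepsilon U_j^n$ for an interior node $x_j$ and a sign $\varepsilon=\pm1$. In the second case $\varepsilon(U_j^n-\Pi^nU^n)\ge0$, so for every $\alpha$
\[
\varepsilon S^\alpha\ge(1-\theta\kappa\dt_n)M_n-(1+(1-\theta)\kappa\dt_n)M_{n-1}-\dt_n\|f^\alpha\|.
\]
The right-hand side does not depend on $\alpha$, and it is at most $0$ because $S^\alpha$ takes values arbitrarily close to $0$. Using $(1-\eta)^{-1}\le e^{2\eta}$ for $0\le\eta\le\frac12$, we obtain in both cases $M_n\le e^{2\kappa\dt_n}(M_{n-1}+\dt_n\|f^\alpha\|)$. Induction gives \eqref{eq:stab}.
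\end{proof}

For $\theta=1$, the conditions do not involve $\dx$. For $\theta<1$, we recover the three CFL orders.

\begin{corollary}\label{cor:cfl}
Fix $\theta<1$, and let $m$ be the largest $m_p$ over all $p\le P$, interior nodes, time levels and controls. The scheme is of positive type and satisfies \eqref{eq:stab} if
\[
\dt\le\frac{\dx^{1+m/2}}{(P+1)K^2+2\|c^\alpha\|}.
\]
Conversely, suppose that as $\dx\to0$ some diffusion stencil at time $t_{n-1}$ has $m_p\ge1$ truncated arms, each with fraction $\Ord(\sqrt{\dx})$. Then monotonicity requires $\dt_n=\Ord(\dx^{1+m_p/2})$.
\end{corollary}

\begin{proof}
Corollary \ref{cor:orders} c) gives $\Lambda^n\le(P+1)K^2\dx^{-1-m/2}$, so the bound on $\dt$ implies all the hypotheses of Proposition \ref{prop:stab}.

For the converse, suppose that the arm $y_p^+$ at $x_j$ is truncated. Its end lies on $\partial\Omega$, where the value does not involve $U_j$. The coefficient of $U_j^{n-1}$ in $R$ is thus at most $1-(1-\theta)\dt_n(A_p/(2\dx)-c)$. If this were negative, $\sup_\alpha S^\alpha$ would tend to $+\infty$ with $U_j^{n-1}$, contradicting monotonicity. The claim follows since $A_p\asymp\dx^{-m_p/2}$ by Corollary \ref{cor:orders} d).
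\end{proof}

\subsection{Examples}

The proof is now complete. The following examples explain the restrictions in the statements. In all of them $\Omega=(0,1)^2$, $P=1$ and $\dx=4^{-k}$ with $k\ge2$, and $(\zeta_1,\zeta_2)$ denote the coordinates.

\begin{example}[Two short arms]
Take $\sigma_1=(1,-2)$, $b=0$, $x=(\dx,\dx)$ and $\phi=\zeta_1^2$. Then $r=\dx$ and $s=\dx/2$, and by \eqref{eq:chord} the difference is exact before interpolation. The end $(0,3\dx)$ is a node. At the other end, $(3\dx/2,0)$, the interpolation error is $\dx^2/4$ and has coefficient $4/(3\dx^2)$. Hence $E_1=1/3$ on every mesh, so the exception to consistency does occur.
\end{example}

\begin{example}[Mild truncation]\label{ex:reading}
For $\sigma_1=(0,-1)$, the node $x=(\dx,\sqrt{\dx}/2)$ has $\mu_1^+=1/2$ and $\mu_1^-=1$. Thus $B_1=4/3$, although $x$ is at distance $\dx$ from the boundary. For $\sigma_1=(1,-1)$, both arms are truncated at $x=(\sqrt{\dx}/4,\sqrt{\dx}/2)$. With $\phi=\zeta_1^3$ and exact boundary values, $E_1=s-r=\sqrt{\dx}/4$.
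\end{example}

\begin{example}[Drift and diffusion in one step]
Schemes 1 and 3 in \cite{RR} both use the arms $\pm\sqrt{\dx}\,\sigma_1+\dx\,b$ when $P=1$. Proposition 2.1 there says that their truncations are in general inconsistent. To see this directly, take $\sigma_1=(1,0)$, $b=(0,1)$ and $x=(\dx,1/2)$. After truncation the arms are $(\sqrt{\dx},\dx)$ and $(-\dx,\dx^{3/2})$, and $\zeta_1$, $\zeta_2$ and $\zeta_1^2$ are interpolated exactly at their ends. For arbitrary weights $A,B$,
\[
\hat L[\zeta_1]=\frac{A-B\sqrt{\dx}}{2\sqrt{\dx}},\qquad \hat L[\zeta_2]=\frac{A+B\sqrt{\dx}}2,\qquad \hat L[\zeta_1^2]=\frac{A+B\dx}2+2\dx\,\hat L[\zeta_1].
\]
Consistency requires the limits $0$, $1$ and $1$. The first two force $A\to1$ and $B\sqrt{\dx}\to1$, so the third limit is $1/2$.
\end{example}

\section{Conclusions}\label{sec:end}

On a rectangular domain, the consistency estimates for the truncated LISL scheme follow from the remainder formula for linear interpolation and the fact that a truncated arm is at least one mesh width long. The difference itself is accurate to $\Ord(\sqrt{\dx})$ however the stencil is cut. Large weights matter through their sum $\Lambda^n$, which multiplies the interpolation error $\dx^2$ and the explicit part of the time step. This is why two short arms can cause both the loss of consistency and the restriction $\dt=\Ord(\dx^2)$.

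\end{document}
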